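# THE LIMITS OF ONE-STEP ESTIMATION IN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coefficient function that is smoother than the others is usually estimated in two steps. We determine when this is necessary. Under the smoothness conditions of Fan and Zhang (1999) it is not: at an interior point, the ordinary local cubic fit with a symmetric kernel has the same asymptotic bias and variance as their two-step estimator. Their setting lies exactly on the boundary of what one step can do. Suppose that the index is scalar and the covariates are bounded and nondegenerate. Let the target coefficient, the other coefficients and the design have Hölder smoothness $\beta$, $\alpha$ and $\gamma$, where $1\le\alpha\le\beta$, and put $s=\alpha+\gamma$. Consider all estimators that use the responses only through $m$ weighted sums, the weight of each response being an arbitrary fixed function of its own index and covariates. For every $m$ above a constant, their pointwise minimax mean-squared error is of order
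$$n^{-2\beta/(2\beta+1)}+(nm)^{-2s/(2s+1)}.$$
We also find the exact order when the weights may be randomized and may depend on all the index values. In both classes, a bounded number of sums can attain the optimal rate if and only if $\alpha+\gamma\ge\beta$.

*AMS subject classifications.* Primary 62G08; secondary 62C20.

*Key words and phrases.* Varying coefficient models, two-step estimation, local polynomial fit, minimax lower bound, undersmoothing.

## 1. Introduction.

**1.1. *Background.*** The varying coefficient model [Cleveland, Grosse and Shyu (1991), Hastie and Tibshirani (1993)] lets the coefficients of a linear regression change with a scalar index $U$:
$$Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon=X^Ta(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0.\tag{1.1}$$
Here $p\ge2$ is fixed, and we wish to estimate $a_p(u_0)$ from $n$ independent copies $(U_i,X_i,Y_i)$. Let $f$ be the density of $U$, and set
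$$\Omega(u)=E(XX^T\mid U=u),\qquad \Gamma(u)=f(u)\Omega(u).$$
By the smoothness of the design we mean that of $\Gamma$.

Fan and Zhang (1999) studied the case where $a_p$ has four derivatives, while the other coefficients and the design have two. They showed that a single local fit, cubic in $a_p$ and linear in the others, has mean-squared error (MSE) of order $n^{-4/5}$. They then obtained the optimal rate $n^{-8/9}$ by smoothing the partial residuals from an undersmoothed pilot fit, and concluded that two steps are needed. The suboptimality of one-step fitting has been cited ever since; see Fan and Zhang (2008) and Benhaddou, Chokri and Pinschenat (2026). The evidence for it, however, is the bias of one estimator. We know of no lower bound for one-step methods as a class.

Unrestricted minimax theory cannot supply such a bound, since two-step estimators attain the optimal rate. In the related problem of treatment effects, slower minimax rates appear only when the nuisance functions are very rough relative to the dimension [Gao and Han (2020), Kennedy, Balakrishnan, Robins and Wasserman (2024), Hou and Li (2026)]. Work on sketched and memory-limited regression [Yang, Pilanci and Wainwright (2017), Quan and Lin (2022)] concerns the cost of recovering a whole function. Our target is one number, and the cost comes from the other coefficients.

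**1.2. *Estimation methods.*** We begin with the plainest competitor of the two-step procedure. Let $\hat a_{p,\mathrm{LC}}(u_0)$ be the value of $b_{p0}$ in the minimizer of
$$\sum_{i=1}^n\Big[Y_i-\sum_{j=1}^p\sum_{l=0}^3b_{jl}(U_i-u_0)^lX_{ij}\Big]^2K\Big(\frac{U_i-u_0}{h}\Big).\tag{1.2}$$
This fits a cubic even to coefficients that have only two derivatives. Theorem 1 shows that, in the setting of Fan and Zhang (1999), it matches the two-step estimator in both asymptotic bias and variance.

The reason is that the other coefficients enter the bias through the inner product of two approximation errors. One comes from $a$ and the other from $\Gamma^{-1}$. If these functions have smoothness $\alpha$ and $\gamma$, and the degree is high enough, the product is $O(h^{\alpha+\gamma})$. The cubic terms for the rough coefficients serve to approximate the design. This product mechanism is known in partially linear models [Speckman (1988), Donald and Newey (1994)].

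Our main results show that no other one-step method does better. We measure a method by its *rank*, the number $m$ of weighted sums of the responses that it uses. For bounded nondegenerate covariates, $1\le\alpha\le\beta$, $s=\alpha+\gamma$ and $m$ above a constant, the best worst-case MSE with fixed weights is of order
$$n^{-2\beta/(2\beta+1)}+(nm)^{-2s/(2s+1)}.$$
If the weights may also depend on $U_1,\dots,U_n$ and on outside randomness, the order is
$$n^{-2\beta/(2\beta+1)}+m^{-1}n^{-2s/(2s+1)}+(nm)^{-2s/(2\alpha+1)}.$$
The upper and lower bounds agree up to constants. The lower bounds require no smoothness, boundedness or integrability of the weights, and the sums may be processed in any way.

Several ingredients of the proofs are borrowed. Aligned perturbations of the design and of a nuisance function were used by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and by Kennedy et al. (2024). Hiding bumps from finitely many linear functionals, and the gain from randomization, are classical themes in numerical analysis [Novak (1988)]. Our randomized estimator uses the multilevel Monte Carlo method [Heinrich (1998), Giles (2008)]. Arbitrary weights are handled by a normalization of the kind found in Kent and Tyler (1991) and Forster (2002).

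**1.3. *Outline of the paper.*** Section 2 defines the two classes of estimators. Section 3 constructs the estimators that attain the bounds. The theorems are stated in Section 4, applied to two special cases in Section 5 and proved in Section 6.

## 2. The rank of an estimator.

Let $\mathscr D=(U_i,X_i)_{i\le n}$, and let $\omega$ be a random seed independent of the sample. An estimator has **rank $m$** if it is a measurable function of $\mathscr D$, $\omega$ and
$$T_k=\sum_{i=1}^nw_{ki}Y_i,\qquad k=1,\dots,m.\tag{2.1}$$
We distinguish two kinds of weights:

- **fixed weights**, $w_{ki}=g_{ki}(U_i,X_i)$;
- **index-dependent weights**, $w_{ki}=g_{ki}(U_1,\dots,U_n,\omega,X_i)$.

In both cases the $g_{ki}$ are arbitrary real measurable functions. They may depend on $n$, on $u_0$ and on the smoothness class.

A local polynomial fit with a nonrandom bandwidth has fixed weights. Its rank is the number of local parameters, which is $4p$ for (1.2). A series or penalized spline fit on a given basis also has fixed weights, and its rank is the number of basis coefficients, whatever the penalty. Nearest-neighbor bandwidths, knots at sample quantiles and random sketches give index-dependent weights. Any function of several such fits is covered, with the ranks added.

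We take *one-step* to mean that the rank stays bounded as $n$ grows. Procedures that use other functions of the responses, such as a cross-validation score, are outside this definition.

The two-step estimator is itself a single weighted sum of the responses. But its weight for $Y_i$ depends, through the pilot fit, on the covariates $X_{i'}$ of other observations. Our theorems measure what this dependence is worth.

## 3. Formulas for the proposed estimators.

Fix $1\le\alpha\le\beta\le\infty$ and $\gamma\ge0$, with $\alpha$ and $\gamma$ finite. The value $\beta=\infty$ will mean that $a_p$ is constant. Put
$$s=\alpha+\gamma,\qquad h_n=n^{-1/(2\beta+1)},\qquad \rho_n=(nh_n)^{-1}.$$
Thus $\rho_n=n^{-2\beta/(2\beta+1)}$ for finite $\beta$, while $h_n=1$ and $\rho_n=1/n$ for $\beta=\infty$. Let $d_0=\lceil\beta\rceil-1$ for finite $\beta$ and $d_0=0$ otherwise, and set $d=d_0+\lceil\alpha\rceil+\lceil\gamma\rceil$. Write $e$ for the last unit vector of $\mathbb R^p$.

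Take a window $J\subset[0,1]$ of length $H\le h_n$ containing $u_0$. Let $W$ be the polynomial of degree at most $d_0$ such that $\int_JWq=q(u_0)$ for all polynomials $q$ of degree at most $d_0$.

For an interval $I\subset J$ of length $\delta$, let $\pi_0,\dots,\pi_d$ be the orthonormal polynomials of the uniform law on $I$. Put $\Phi_I=\mathbf I_p\otimes(\pi_0,\dots,\pi_d)^T$, where $\mathbf I$ denotes an identity matrix, and define
$$\hat G_I=\frac1{n\delta}\sum_{U_i\in I}\Phi_I(U_i)X_iX_i^T\Phi_I(U_i)^T,\qquad \hat T_I=\frac1{n\delta}\sum_{U_i\in I}\Phi_I(U_i)X_iY_i,\qquad c_I=\int_IW\Phi_Ie.$$
The least-squares estimate of $\int_IWa_p$ is
$$\hat A_I=c_I^T\hat G_I^{-1}\hat T_I.\tag{3.1}$$
We replace it by zero unless $\hat G_I\succeq(2L)^{-1}\mathbf I$, with $L$ as in Section 4. If $\mathcal I_\delta$ is a partition of $J$ into intervals of length $\delta$, set
$$\hat a_\delta=\sum_{I\in\mathcal I_\delta}\hat A_I.\tag{3.2}$$
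This estimator has fixed weights and rank $p(d+1)H/\delta$.

The randomized estimator approximates (3.2) on a fine partition without visiting all its intervals. For an interval $I$ with halves $I'$ and $I''$, put $\Delta_I=\hat A_{I'}+\hat A_{I''}-\hat A_I$. Let $\delta_l=2^{-l}\delta_0$, and draw $I_{l1},\dots,I_{lm_l}$ uniformly from $\mathcal I_{\delta_l}$, all draws being independent. Define
$$\tilde a=\hat a_{\delta_0}+\sum_{l=0}^{l_*-1}\frac{H}{m_l\delta_l}\sum_{j=1}^{m_l}\Delta_{I_{lj}}.\tag{3.3}$$
Its rank is at most $p(d+1)(H/\delta_0+3\sum_lm_l)$. The tuning parameters are specified in Section 6.

## 4. Main results.

The first result concerns a fixed distribution. Let $\mu_j=\int t^jK(t)\,dt$ and $\nu_j=\int t^jK^2(t)\,dt$.

**THEOREM 1.** *Suppose that, in a neighborhood of an interior point $u_0$, the functions $f,\Omega,a_1,\dots,a_{p-1}$ have two continuous derivatives and $a_p$ has four. Assume that $E|X|^4<\infty$, that $\Gamma(u_0)$ is positive definite, and that $\operatorname{var}(\varepsilon\mid U,X)=\sigma^2(U)$ with $\sigma^2$ continuous and positive at $u_0$. Let $K$ be a bounded symmetric density with compact support. If $h\to0$ and $nh^6\to\infty$, then*
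$$\operatorname{bias}(\hat a_{p,\mathrm{LC}}(u_0)\mid\mathscr D)=\frac{\mu_4^2-\mu_2\mu_6}{4!\,(\mu_4-\mu_2^2)}\,a_p^{(4)}(u_0)h^4+o_P(h^4)$$
*and*
$$\operatorname{var}(\hat a_{p,\mathrm{LC}}(u_0)\mid\mathscr D)=\frac{\mu_4^2\nu_0-2\mu_2\mu_4\nu_2+\mu_2^2\nu_4}{(\mu_4-\mu_2^2)^2}\,\frac{\sigma^2(u_0)\,e^T\Omega(u_0)^{-1}e}{nhf(u_0)}\{1+o_P(1)\}.$$

These are the expressions in Theorem 2 of Fan and Zhang (1999) when the pilot bias is negligible. In particular, $h\asymp n^{-1/9}$ gives a conditional MSE of order $n^{-8/9}$ with no pilot fit.

We turn to uniform results. For $t>0$, let $\|g\|_{(t)}$ be the Hölder norm on $[0,1]$. It controls the derivatives up to order $k=\lceil t\rceil-1$ and the Hölder constant of order $t-k$ of $g^{(k)}$. Let $\|g\|_{(0)}=\sup|g|$. Fix $L\ge2$ and $u_0\in[0,1]$, and let $\mathcal P$ consist of the laws (1.1) that satisfy the following conditions:

1. $U\in[0,1]$, $f\le L$, $|X_j|\le L$ for all $j$, and $\Gamma(u)\succeq L^{-1}\mathbf I$ for all $u$.
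2. Every entry of $\Gamma$ has $\|\cdot\|_{(\gamma)}\le L$.
3. $\|a_j\|_{(\alpha)}\le L$ for $j<p$, and $\|a_p\|_{(\beta)}\le L$. If $\beta=\infty$, then $a_p$ is a constant in $[-L,L]$.
4. $E(\varepsilon^2\mid U,X)\le L$.

Define $R_n^{\mathrm F}(m)$ as the infimum of $\sup_{\mathcal P}E\{\hat a-a_p(u_0)\}^2$ over estimators of rank $m$ with fixed weights. Define $R_n^{\mathrm I}(m)$ in the same way with index-dependent weights. The integer $m_0$ below, and the constants implicit in $\asymp$ and $\lesssim$, depend only on $p,\alpha,\beta,\gamma$ and $L$.

**THEOREM 2.** *Under conditions 1–4, with $1\le\alpha\le\beta\le\infty$ and $\gamma\ge0$, we have for all $n\ge2$ and $m\ge m_0$*
$$R_n^{\mathrm F}(m)\asymp\rho_n+(nm)^{-2s/(2s+1)}.$$
*The upper bound is attained by (3.2). The lower bound holds for every $m\ge1$.*

**THEOREM 3.** *Under the same conditions, for all $n\ge2$ and $m\ge m_0$,*
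$$R_n^{\mathrm I}(m)\asymp\rho_n+m^{-1}n^{-2s/(2s+1)}+(nm)^{-2s/(2\alpha+1)}.$$
*The upper bound is attained by (3.3). The lower bound holds for every $m\ge1$.*

For fixed $m\ge m_0$, both risks are of order $\rho_n+n^{-2s/(2s+1)}$. Hence a one-step estimator can attain the rate $\rho_n$ over $\mathcal P$ if and only if
$$\alpha+\gamma\ge\beta.\tag{4.1}$$
When (4.1) fails, the smallest ranks that give the rate $\rho_n$ are of orders
$$m_{\mathrm F}=n^{-1}\rho_n^{-(2s+1)/(2s)},\qquad m_{\mathrm I}=\max\big\{\rho_n^{-1}n^{-2s/(2s+1)},\ n^{-1}\rho_n^{-(2\alpha+1)/(2s)}\big\}.\tag{4.2}$$

**REMARK 1.** The lower bounds use only a uniform index, an intercept, binary covariates and independent standard normal errors. Only one of $a_1,\dots,a_{p-1}$ is nonzero. For every term other than $\rho_n$, the coefficient $a_p$ is constant. As usual in minimax theory, the unfavorable laws change with $n$.

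**REMARK 2.** Given $\mathscr D$, the estimator (3.2) is linear in the responses. Theorem 2 with $m\ge n$ therefore shows that one sum attains $\rho_n$, for every $\gamma\ge0$, if its weights may depend on all of $\mathscr D$. The extra terms in Theorems 2 and 3 are the price of forming the sums without the other observations' covariates.

## 5. Examples and applications.

**5.1. *Two derivatives against four.*** Take $\alpha=2$ and $\beta=4$. Table 1 lists some consequences of the theorems.

TABLE 1. *Orders of magnitude for $\alpha=2$ and $\beta=4$*

| $\gamma$ | Best one-step MSE | Rank for $n^{-8/9}$, fixed weights | Rank for $n^{-8/9}$, index-dependent weights |
|---|---|---|---|
| $0$ | $n^{-4/5}$ | $n^{1/9}$ | $n^{1/9}$ |
| $1/2$ | $n^{-5/6}$ | $n^{1/15}$ | $n^{1/18}$ |
| $1$ | $n^{-6/7}$ | $n^{1/27}$ | $n^{2/63}$ |
| $\ge2$ | $n^{-8/9}$ | $1$ | $1$ |

The smoothness orders of Fan and Zhang (1999) give equality in (4.1). Any decrease in $\alpha$ or $\gamma$, or any increase in $\beta$, makes every one-step method suboptimal.

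The first row explains their choice of pilot bandwidth. With second-stage bandwidth $h_2\asymp n^{-1/9}$, their requirement $h_0=o(h_2^2)$ places more than $n^{1/9}$ pilot windows inside the final window. With no uniform control on the smoothness of the design, this order of local summaries is necessary in both of our classes.

**5.2. *Partially linear models.*** Take $p=2$, $X_1\equiv1$ and $\beta=\infty$. Donald and Newey (1994) bounded the bias of a series estimator with $m$ terms by a product of approximation errors, which is of order $m^{-s}$ here. This leads to the choice $m\gtrsim n^{1/(2s)}$ for root-$n$ estimation.

By Theorem 2 and Remark 1, this order is necessary for a uniform MSE of order $1/n$. The conclusion holds for every fixed basis, and for every bias correction computed from $\mathscr D$ and the same sums. By Theorem 3, randomization changes the required order to
$$\max\{n^{1/(2s+1)},\ n^{(1-2\gamma)/(2s)}\},$$
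which is smaller exactly when $\gamma>0$.

## 6. Proofs.

**PROOF OF THEOREM 1.** Put $t_i=(U_i-u_0)/h$, $\Phi(t)=\mathbf I_p\otimes(1,t,t^2,t^3)^T$, $\Gamma_h(t)=\Gamma(u_0+ht)$ and $c=\Phi(0)e$. Let
$$\hat G=\frac1{nh}\sum_iK(t_i)\Phi(t_i)X_iX_i^T\Phi(t_i)^T,\qquad G=E\hat G=\int K\Phi\Gamma_h\Phi^T.$$
The matrix $G$ has a positive definite limit. The entries of $\hat G$ have variance $O\{(nh^2)^{-1}\}=o(h^4)$, so $\hat G-G=o_P(h^2)$.

Let $R(t)$ be the remainder of $a(u_0+ht)$ after Taylor expansion to degree two in the first $p-1$ coordinates and degree three in the last. Uniformly on the support of $K$,
$$R(t)=o(h^2),\qquad R_p(t)=a_p^{(4)}(u_0)h^4t^4/4!+o(h^4).$$
The fit reproduces cubics. Its conditional bias is therefore $c^T\hat G^{-1}\hat v$, where $\hat v=(nh)^{-1}\sum_iK(t_i)\Phi(t_i)X_iX_i^TR(t_i)$. We have $E\hat v=o(h^2)$, and the same variance bound gives $\hat v-E\hat v=o_P(h^4)$. Thus the bias equals
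$$\int K\,\bar b^T\Gamma_hR+o_P(h^4),\qquad \bar b=\Phi^TG^{-1}c.\tag{6.1}$$

Let $W_0(t)=(\mu_4-\mu_2t^2)/(\mu_4-\mu_2^2)$ and $b=W_0\Gamma_h^{-1}e$. By symmetry of $K$, we have $\int KW_0q=q(0)$ for every cubic $q$, so $c=\int K\Phi\Gamma_hb$. Hence $\bar b$ is the projection of $b$ onto vector cubics for the inner product $\int Kv_1^T\Gamma_hv_2$. This projection is uniformly bounded in the supremum norm on the support of $K$.

Now $W_0$ is quadratic, and $\Gamma_h^{-1}$ is linear in $t$ up to $O(h^2)$. So $b$ is within $O(h^2)$ of a cubic, and $\bar b-b=O(h^2)$. Replacing $\bar b$ by $b$ in (6.1) costs $o(h^4)$ and leaves $\int KW_0R_p$. This gives the stated bias.

The conditional variance, multiplied by $nh$, is
$$c^T\hat G^{-1}\Big\{\frac1{nh}\sum_iK^2(t_i)\sigma^2(U_i)\Phi(t_i)X_iX_i^T\Phi(t_i)^T\Big\}\hat G^{-1}c=\sigma^2(u_0)\int K^2\,\bar b^T\Gamma_h\bar b+o_P(1).$$
The last integral tends to $e^T\Gamma(u_0)^{-1}e\int K^2W_0^2$, as required. □

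For the upper bounds we use the notation of Section 3 and put $b=W\Gamma^{-1}e$. Rescaling $J$ and applying Taylor's theorem give
$$\sup_J|W|+\sup_J|b|\lesssim H^{-1},\qquad \Big\{\int_JWa_p-a_p(u_0)\Big\}^2\lesssim\rho_n.\tag{6.2}$$

**LEMMA 1.** *Assume conditions 1–4, and let $I\subset J$ have length $\delta\ge n^{-1/2}/2$. There is a nonrandom function $b_I$ with $\sup_I|b_I-b|\lesssim\delta^\gamma/H$ such that*
$$\hat A_I-\int_IWa_p=\frac1n\sum_{U_i\in I}b_I(U_i)^TX_i\varepsilon_i+B_I,\qquad EB_I^2\lesssim\frac{\delta^2}{H^2}\Big(\delta^{2s}+\frac1n\Big).$$

**PROOF.** Write $G=E\hat G_I=\delta^{-1}\int_I\Phi_I\Gamma\Phi_I^T$, so that $G\succeq L^{-1}\mathbf I$. For the inner product $\langle v_1,v_2\rangle=\int_Iv_1^T\Gamma v_2$, the projection onto vector polynomials of degree at most $d$ is
$$v\mapsto\delta^{-1}\Phi_I^TG^{-1}\int_I\Phi_I\Gamma v.$$
It is uniformly bounded in the supremum norm. Let $a_I=\Phi_I^T\vartheta$ and $b_I=\delta^{-1}\Phi_I^TG^{-1}c_I$ be the projections of $a$ and $b$.

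The entries of $\Gamma^{-1}$ have bounded $\|\cdot\|_{(\gamma)}$ norm. Approximating $a$ and $\Gamma^{-1}$ by their Taylor polynomials (the latter by zero if $\gamma=0$), and using the choice of $d$, we obtain
$$\sup_I|a-a_I|\lesssim\delta^\alpha,\qquad \sup_I|b-b_I|\lesssim\delta^\gamma/H.$$
By orthogonality,
$$\Big|\int_IWa_p-c_I^T\vartheta\Big|=|\langle b,a-a_I\rangle|=|\langle b-b_I,a-a_I\rangle|\lesssim\delta^{s+1}/H.\tag{6.3}$$

Next write $\hat T_I=\hat G_I\vartheta+\xi+\xi'$, where
$$\xi=\frac1{n\delta}\sum_{U_i\in I}\Phi_I(U_i)X_i\varepsilon_i,\qquad \xi'=\frac1{n\delta}\sum_{U_i\in I}\Phi_I(U_i)X_iX_i^T(a-a_I)(U_i).$$
Let $\mathcal E=\{\hat G_I\succeq(2L)^{-1}\mathbf I\}$ and $\Xi=1_{\mathcal E}\hat G_I^{-1}-G^{-1}$. Then $\|\Xi\|\lesssim\min(1,\|\hat G_I-G\|)$, and
$$\hat A_I-c_I^T\vartheta=c_I^TG^{-1}\xi+c_I^T\{(G^{-1}+\Xi)\xi'+\Xi\xi-1_{\mathcal E^c}\vartheta\}.$$
The first term is the sum in the lemma. Since $|c_I|\lesssim\delta/H$, it remains to show that each term in braces has second moment $O(1/n)$.

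Orthogonality gives $E\xi'=0$, so $E|\xi'|^2\lesssim\delta^{2\alpha}/(n\delta)\le1/n$. Let $n_I$ be the number of $U_i$ in $I$. Expanding moments of sums of independent terms gives
$$E\|\hat G_I-G\|^4\lesssim(n\delta)^{-2},\qquad En_I^2\lesssim(n\delta)^2,\qquad E(|\xi|^2\mid\mathscr D)\lesssim n_I/(n\delta)^2.$$
By the Cauchy–Schwarz and Markov inequalities, $E|\Xi\xi|^2+P(\mathcal E^c)\lesssim(n\delta)^{-2}\le4/n$. Finally, $|\vartheta|\lesssim1$. □

Sum the expansion of Lemma 1 over $\mathcal I_\delta$, and use (6.2) and Minkowski's inequality. For $\delta\ge n^{-1/2}/2$ this yields
$$E\{\hat a_\delta-a_p(u_0)\}^2\lesssim\rho_n+\delta^{2s}+(nH)^{-1}.\tag{6.4}$$
In $\Delta_I$ the integrals of $Wa_p$ cancel, and $b_I,b_{I'},b_{I''}$ are all within $O(\delta^\gamma/H)$ of $b$. Hence, if $I$ has length $\delta\ge n^{-1/2}$,
$$E\Delta_I^2\lesssim(\delta/H)^2\{\delta^{2s}+n^{-1}+n^{-1}\delta^{2\gamma-1}\}.\tag{6.5}$$

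For the lower bounds we use the designs
$$P(X=x\mid U=u)=2^{1-p}\{1+\eta S(u)x_p\},\qquad x\in\mathcal X=\{1\}\times\{-1,1\}^{p-1},\tag{6.6}$$
where $0<\eta\le1$ and $|\eta S|\le1/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $m$ weight vectors $(w_{ki})_{i\le n}$, and put $M=2^{p-1}m$. The next lemma replaces arbitrary weights by $M$ well-behaved linear functionals that do not depend on $S$.

**LEMMA 2.** *Let $U_1,\dots,U_n$ be independent with arbitrary, possibly degenerate, laws on $[0,1]$, and let $w_{ki}=g_{ki}(U_i,X_i)$. There are bounded vectors $q_i=q_i(U_i)\in\mathbb R^M$, determined by these laws and the $g_{ki}$, which satisfy $\sum_iEq_iq_i^T\preceq\mathbf I$ and have the following property. Put*
$$\Lambda(v)=\sum_iE\{v(U_i)q_i\}.$$
*If the pairs $(U_i,X_i)$ are independent and follow (6.6), $t$ is a bounded function and $\psi_i=t(U_i)-\eta X_{ip}$, then*
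$$E|\Pi\psi|^2\lesssim|\Lambda(t-\eta^2S)|^2+\eta^2|\Lambda(St-1)|^2+(1+\sup|t|)^2m\log n.\tag{6.7}$$

**PROOF.** Put $A=1+\sup|t|$, so that $|\psi|^2\le nA^2$. Let $\mathbf g_i\in\mathbb R^M$ list the values $g_{ki}(U_i,x)$ for $k\le m$ and $x\in\mathcal X$. Setting $\mathbf g_i$ to zero when its norm exceeds a large enough constant changes $\Pi$ with probability at most $1/n$. This changes $E|\Pi\psi|^2$ by at most $A^2$, so we may assume that the $\mathbf g_i$ are bounded.

For $\chi\in\{0,1\}^n$, let $F_\chi$ be the matrix with rows $\chi_i\mathbf g_i^T$, and let $\Pi_\chi$ be the projection onto its column space. The matrices
$$\Pi_{\chi,\tau}=F_\chi(F_\chi^TF_\chi+\tau\mathbf I)^{-1}F_\chi^T$$
increase to $\Pi_\chi$ as $\tau\downarrow0$. By dominated convergence, we can fix $\tau>0$ such that $E\max_\chi\|\Pi_\chi-\Pi_{\chi,\tau}\|\le1/n$.

Let $\lambda=2^{p+3}\log n$. Over positive definite matrices $B$, the smooth function
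$$\sum_iE\log(1+\mathbf g_i^TB\mathbf g_i)+\tau\operatorname{tr}B-\lambda\log\det B$$
tends to infinity when an eigenvalue of $B$ tends to zero or infinity. It therefore has a minimizer $B$. With $\tilde{\mathbf g}_i=B^{1/2}\mathbf g_i$, the first-order condition reads
$$\sum_iE\frac{\tilde{\mathbf g}_i\tilde{\mathbf g}_i^T}{1+|\tilde{\mathbf g}_i|^2}+\tau B=\lambda\mathbf I.\tag{6.8}$$
Define $q_i=(2\lambda)^{-1/2}\tilde{\mathbf g}_i1\{|\tilde{\mathbf g}_i|\le1\}$. None of these choices involves $S$, $\eta$ or $t$. From (6.8) and its trace,
$$\sum_iEq_iq_i^T\preceq\mathbf I,\qquad \sum_iP(|\tilde{\mathbf g}_i|>1)\le2\lambda M.$$

Fix $x\in\mathcal X$ and let $\chi_i=1\{X_i=x\}$, so that $E(\chi_i\mid U_i)\ge2^{-p}$. We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1] in the following form. If $Q$ is a sum of independent positive semidefinite $M\times M$ matrices of norm at most one and $EQ\succeq\lambda_0\mathbf I$, then
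$$P\{\lambda_{\min}(Q)<\lambda_0/2\}\le Me^{-\lambda_0/8}.$$
Apply it to $Q=\sum_i\chi_i\tilde{\mathbf g}_i\tilde{\mathbf g}_i^T/(1+|\tilde{\mathbf g}_i|^2)+\tau B$, splitting $\tau B$ into small nonrandom summands. By (6.8) we can take $\lambda_0=2^{-p}\lambda$. So, outside an event of probability at most $M/n$,
$$\tilde Q:=\sum_i\chi_i\tilde{\mathbf g}_i\tilde{\mathbf g}_i^T+\tau B\succeq2^{-p-1}\lambda\mathbf I.$$

We have $\Pi_{\chi,\tau}=F_\chi B^{1/2}\tilde Q^{-1}B^{1/2}F_\chi^T\preceq\mathbf I$. Split the coordinates of $\psi$ according to whether $|\tilde{\mathbf g}_i|>1$. Outside the exceptional event,
$$\psi^T\Pi_{\chi,\tau}\psi\le2A^2\,\#\{i:|\tilde{\mathbf g}_i|>1\}+2^{p+3}\Big|\sum_i\chi_i\psi_iq_i\Big|^2.$$
The last sum has independent terms and total variance at most $A^2M$. The exceptional event contributes at most $A^2M$ to the expectation, and replacing $\Pi_{\chi,\tau}$ by $\Pi_\chi$ contributes at most $A^2$. Hence
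$$E|\Pi_\chi\psi|^2\lesssim\Big|\sum_iE\chi_i\psi_iq_i\Big|^2+A^2m\log n.$$
Since $(1+\eta Sx_p)(t-\eta x_p)=t-\eta^2S+\eta x_p(St-1)$,
$$\sum_iE\chi_i\psi_iq_i=2^{1-p}\{\Lambda(t-\eta^2S)+\eta x_p\Lambda(St-1)\}.$$
As $x$ varies, the ranges of the $\Pi_\chi$ are orthogonal, and their sum contains the range of $\Pi$. Summing over $x$ proves (6.7). □

The Cauchy–Schwarz inequality and $\sum_iEq_iq_i^T\preceq\mathbf I$ also give
$$|\Lambda(v)|^2\le\sum_iEv(U_i)^2.\tag{6.9}$$

The following construction is common to both lower bounds. Take $U$ uniform, $\varepsilon$ standard normal and independent of $(U,X)$, and $a_j=0$ for $1<j<p$. Fix an infinitely differentiable $\phi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\phi^2(\cdot-k)=1$. For $0<\delta\le1$ and $N=\lceil1/\delta\rceil$, put
$$\phi_k(u)=\phi(u/\delta-k),\qquad S_z=\sum_{k=0}^Nz_k\phi_k.$$
On $[0,1]$ we have $\sum_k\phi_k^2=1$, and only consecutive bumps overlap. If $\max_k|z_k|\le1$, then $|S_z|\le2$, $\|S_z\|_{(\alpha)}\lesssim\delta^{-\alpha}$ and $\|S_z\|_{(\gamma)}\lesssim\delta^{-\gamma}$. Set
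$$\theta=c_0\delta^\alpha,\qquad \eta=c_0\delta^\gamma.$$
Under (6.6), $\Gamma$ is the identity matrix with $\eta S$ added in positions $(1,p)$ and $(p,1)$. For a small constant $c_0$, conditions 1–4 therefore hold whenever
$$S=S_z,\qquad a_1=\theta S_\zeta+\kappa\theta S_z,\qquad a_p\equiv-\kappa\theta\eta,\tag{6.10}$$
with $z,\zeta\in[-1,1]^{N+1}$ and $0\le\kappa\le1$.

We use two standard facts [see Tsybakov (2009), Chapter 2]. First, suppose that two priors fix $a_p(u_0)$ at values a distance $D$ apart, and that they induce laws of $(\mathscr D,\omega,T_1,\dots,T_m)$ within total variation $1/2$. Then every estimator based on these variables has maximal MSE at least $D^2/16$. Second, given $(\mathscr D,\omega)$, the sums are functions of $\Pi\mathbf Y$, where $\mathbf Y=(Y_1,\dots,Y_n)^T$. Shifting the mean of $\mathbf Y$ by $v$ changes the law of $\Pi\mathbf Y$ by at most $|\Pi v|/2$ in total variation.

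The lower bound $\rho_n$ holds for all estimators. Take $S=0$ and $a_1=0$, and compare $a_p=0$ with $a_p(u)=c\rho_n^{1/2}\phi\{(u-u_0)/h_n\}$, or with the constant $c\rho_n^{1/2}$ if $\beta=\infty$. The mean shift has expected squared norm at most $2c^2$, so a small constant $c$ suffices.

**PROOF OF THEOREM 2.** *Upper bound.* Let $r=\rho_n+(nm)^{-2s/(2s+1)}$, and take
$$\delta=\min(h_n,r^{1/(2s)}),\qquad H=\delta\min(m,\lfloor h_n/\delta\rfloor).$$
Since $r\ge1/n$ and $s,\beta\ge1$, we have $\delta\ge n^{-1/2}$. Either $H\ge h_n/2$, or $H=m\delta$ with $\delta\ge(nm)^{-1/(2s+1)}$. In both cases $(nH)^{-1}\lesssim r$, so (6.4) bounds the MSE by a multiple of $r$. The rank is at most $p(d+1)m$. Replacing $m$ by $\lfloor m/\{p(d+1)\}\rfloor$ changes $r$ by at most a constant factor.

*Lower bound.* Let $\delta=(nm)^{-1/(2s+1)}$, so that $\delta^{2s}=(nm\delta)^{-1}$. We may assume that $\delta^{2s}\ge\rho_n$, which gives $m\delta\le1$. Take $\Lambda$ from Lemma 2 with uniform $U_i$.

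Consider the intersection of a cube $[-1,1]^{N'}$ with the solution set of $k$ homogeneous linear equations. An extreme point of this set has at most $k$ coordinates in $(-1,1)$. Otherwise a small nonzero solution supported on those coordinates could be both added and subtracted.

We apply this fact twice. Write $S=S_z=S_{\rm o}+S_{\rm e}$, separating odd and even indices. First choose the odd coordinates of $z$ as an extreme point subject to $\Lambda(S_{\rm o})=0$. Then choose the even coordinates as an extreme point subject to
$$\Lambda(S_{\rm e})=0,\qquad \Lambda(S_{\rm o}S_{\rm e})=0.$$
At most $3M$ coordinates of $z$ differ from $\pm1$. Moreover,
$$S^2-1=2S_{\rm o}S_{\rm e}-\sum_k(1-z_k^2)\phi_k^2.$$
The last sum lies in $[0,1]$ and vanishes outside a set of length $6M\delta$. Using (6.9), we obtain
$$\Lambda(S)=0,\qquad |\Lambda(S^2-1)|^2\le6Mn\delta.$$

Under this design, compare $a\equiv0$ with the coefficients (6.10) for $\zeta=0$. The mean shift is $\kappa\theta\psi$, with $\psi$ as in Lemma 2 for $t=S$. By (6.7), the squared total variation distance is at most a constant times
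$$\kappa^2\theta^2(\eta^2mn\delta+m\log n)\lesssim\kappa^2(nm\delta^{2s+1}+m\delta^2\log n)\lesssim\kappa^2.$$
Here we used $\alpha\ge1$, $m\delta\le1$ and $\delta\log n\lesssim1$. A small constant $\kappa$ makes the distance at most $1/2$. The squared separation is $(\kappa\theta\eta)^2\asymp\delta^{2s}$. □

**PROOF OF THEOREM 3.** *Upper bound.* If $s\ge\beta$, the estimator of Theorem 2, which is (3.3) with $l_*=0$, already attains $\rho_n$. Suppose that $s<\beta$, and let $r$ be the claimed rate. Take
$$\delta_0=n^{-1/(2s+1)}\le h_n,\qquad H=\delta_0\min(m,\lfloor h_n/\delta_0\rfloor).$$
Then $(nH)^{-1}\lesssim\rho_n+\delta_0^{2s}/m\le r$. Let $l_*$ be the least integer $l\ge0$ with $\delta_l^{2s}\le r$, and write $\delta_*=\delta_{l_*}$. If $l_*=0$, then (6.4) gives the required MSE. Otherwise $2\delta_*>r^{1/(2s)}$, and the three terms of $r$ give, in turn,
$$2\delta_*\ge n^{-1/2},\qquad l_*\lesssim\log(2m),\qquad nm\delta_*^{2\alpha+1}\gtrsim1.\tag{6.11}$$

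Given the sample, the mean of $\tilde a$ is $\hat a_{\delta_*}$, whose MSE is $O(r)$ by (6.4). Put
$$v_l^2=\delta_l^{2s}+n^{-1}+n^{-1}\delta_l^{2\gamma-1},\qquad \bar v=\sum_{l<l_*}v_l,\qquad m_l=\lceil mv_l/\bar v\rceil,$$
with $v_l>0$. By (6.5) and the independence of the draws,
$$E(\tilde a-\hat a_{\delta_*})^2\lesssim\sum_lv_l^2/m_l\le\bar v^2/m.$$
Summing the geometric series and using (6.11),
$$\frac{\bar v^2}m\lesssim\frac{\delta_0^{2s}}m+\frac{l_*^2}{nm}+1\{\gamma<1/2\}\frac{\delta_*^{2s}}{nm\delta_*^{2\alpha+1}}\lesssim r.$$
Since $\sum_lm_l\le m+l_*\lesssim m$, the rank is $O(m)$. Dividing $m$ by a constant completes the upper bound.

*Lower bound.* Let $n^{-1/2}\le\delta\le1$. Draw $z$ uniformly from $\{-1,1\}^{N+1}$. Independently, draw $\zeta$ with independent coordinates of density $\cos^2(\pi x/2)$ on $[-1,1]$. The alternative is (6.10), and the null is (6.10) with $\kappa$ replaced by zero. The triple $(z,\mathscr D,\omega)$ has the same law under both hypotheses and is independent of $\zeta$.

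Condition on $U_1,\dots,U_n$ and $\omega$. Write $E'$ for conditional expectation and $V$ for the conditional total variation distance between the two laws of $(\mathscr D,T_1,\dots,T_m)$. The weights are now fixed. Lemma 2, with degenerate $U_i$, gives a map $\Lambda$ that does not depend on $z$, and $\sum_i|q_i|^2\le M$.

Let $y=y(z)\in\mathbb R^{N+1}$ be any function of $z$, and put $t=S_z-S_y$. The square root of the density of $\zeta_k$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. By subadditivity of squared Hellinger distance, the laws of $\zeta$ and $\zeta-\kappa y$ given $(z,\mathscr D)$ are within total variation $\pi\kappa|y|/2$. After $\zeta$ is replaced by $\zeta-\kappa y$ in the alternative, the mean of $\mathbf Y$ differs from its null value by $\kappa\theta\psi$, with $\psi$ as in Lemma 2. The triangle inequality gives
$$V^2\lesssim\kappa^2E'|y|^2+\kappa^2\theta^2E'|\Pi\psi|^2.\tag{6.12}$$

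Let $\bar n$ be the largest number of $U_i$ in any of the intervals $I_k=((k-1)\delta,(k+1)\delta)$. Each point lies in at most two of them, so the variances of the counts sum to at most $2n$. Thus
$$E\bar n\le2n\delta+(2n)^{1/2}\lesssim n\delta.$$
If $|v|\le1$ and $v$ vanishes outside $I_k$, then $|\Lambda(v)|^2\le\bar n\sum_{U_i\in I_k}|q_i|^2$. Also $S_z^2-1=2\sum_kz_kz_{k+1}\phi_k\phi_{k+1}$, and each of the families $(z_k)$ and $(z_kz_{k+1})$ is orthonormal. Therefore
$$E'|\Lambda(S_z)|^2+E'|\Lambda(S_z^2-1)|^2\lesssim m\bar n.\tag{6.13}$$
Two choices of $y$ give the two remaining terms of the bound.

First take $y=0$ and $\delta=(nm)^{-1/(2\alpha+1)}$. We may assume that $\delta^{2s}\ge\rho_n$, which ensures $\delta\ge n^{-1/2}$. By (6.7), (6.12) and (6.13),
$$EV^2\lesssim\kappa^2\theta^2m(n\delta+\log n)\lesssim\kappa^2.$$
A small constant $\kappa$ gives a lower bound of order $(\theta\eta)^2\asymp(nm)^{-2s/(2\alpha+1)}$.

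Next take $\delta=n^{-1/(2s+1)}$. We may assume that $\delta^{2s}/m\ge\rho_n$, so that $m\delta\le1$. Let $P_\Lambda$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the orthogonal complement of the kernel of $z\mapsto\Lambda(S_z)$. Its rank is at most $M$. Choose $y=(1-\eta^2)P_\Lambda z$. Then
$$E'|y|^2\le M,\qquad \Lambda(t-\eta^2S_z)=(1-\eta^2)\Lambda(S_{z-P_\Lambda z})=0.$$
Since $S_y(u)^2\le\sum_{k:u\in I_k}y_k^2$, we have $\sup|t|\le2+|y|$ and, by (6.9), $|\Lambda(S_zS_y)|^2\le4\bar n|y|^2$. Together with (6.13), this gives $E'|\Lambda(S_zt-1)|^2\lesssim m\bar n$. Now (6.7) and (6.12) yield
$$EV^2\lesssim\kappa^2(m+\theta^2\eta^2mn\delta+\theta^2m^2\log n)\lesssim\kappa^2m(1+n\delta^{2s+1}+m\delta^2\log n)\lesssim\kappa^2m.$$
Take $\kappa$ to be a small multiple of $m^{-1/2}$. The squared separation is then $(\kappa\theta\eta)^2\asymp m^{-1}n^{-2s/(2s+1)}$, which completes the proof. □
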